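\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hhline}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}

\title{The Renner--Wolf Distributions Are Not Bound Secret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2003, Renner and Wolf introduced a family of distributions with a noise parameter $a$ and positive intrinsic information. Its noisy members have since been candidates for bound secrecy, and the recent proof that bound secrecy exists left their status open. We prove that the secret-key rate is positive for every $a>0$. The protocol uses blocks of three samples and rests on the fact that the majority of three bits can be certified by two of them, yet correlates with the parity of all three. We then replace the XOR distribution inside the construction by an arbitrary finite distribution, and show that a key survives every amount of noise if and only if that distribution has positive conditional mutual information. Finally, for the original family and $a\to\infty$, we show that the secret-key rate lies between the orders $a^{-11}$ and $a^{-2}$, while the reduced intrinsic information is at least of order $a^{-1}$.
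\end{abstract}

\section{Introduction}
\label{intro}

Suppose that Alice, Bob, and an eavesdropper Eve observe many independent samples of correlated random variables $X$, $Y$, and $Z$. By talking over a public channel, Alice and Bob can sometimes turn their samples into a key about which Eve knows essentially nothing, whatever her computing power \cite{Maurer,AC}. Deciding when they can do so is a basic problem of information-theoretic cryptography.

A necessary condition is that the \textit{intrinsic information} be positive \cite{MW99}. Guided by bound entanglement, Gisin and Wolf conjectured that this condition is not sufficient \cite{GW}. A distribution that has positive intrinsic information but yields no key is said to have \textit{bound secrecy}, or bound information. Two families became prominent candidates: a $3\times3$ family from \cite{GW,GRW}, and a $4\times4$ family of Renner and Wolf \cite{RW}. Khesin, Tung, and Vedula studied both, and proposed ways of proving that they yield no key \cite{KTV}.

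Pauwels, Gisin, and Renner recently proved that bound secrecy exists, using a new example \cite{PGR}. They also showed that the $3\times3$ family yields a key whenever its intrinsic information is positive. They note that their zero-rate argument does not settle the Renner--Wolf family \cite[Appendix H]{PGR}. That family is an especially persuasive candidate. Its noise parameter $a$ can be made arbitrarily large without the intrinsic information ever vanishing, and for large $a$, Eve sees both $X$ and $Y$ in almost every sample.

In this paper, we show that the Renner--Wolf distributions yield a key for every $a$. Alice and Bob first agree on a bit that Eve also knows. They then admit a small proportion of other blocks, which we call \textit{masks}. Alice can tell when she holds a mask. When both parties hold masks, however, Eve takes the block for an ordinary one, and this lowers her information about Bob's output below Alice's.

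The mechanism is general. The Renner--Wolf family is built around a small distribution in which Eve holds the XOR of Alice's and Bob's bits. We show that any finite distribution with positive conditional mutual information can take its place, and that this condition is necessary if the key is to survive all noise levels. Thus, at high noise, the construction never produces bound secrecy.

We also show that the intuition behind the candidate was partly right: the ratio of the secret-key rate to the reduced intrinsic information tends to $0$ as $a$ grows.

The paper is organized as follows. Section \ref{background} gives definitions, earlier results, and the conjecture that we refute. Section \ref{main} contains the three-sample protocol, and Section \ref{general} the general theorem. Section \ref{gap} compares the key rate with the reduced intrinsic information. Section \ref{implications} discusses consequences for binarizations and for bound entangled states.

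\section{Background}
\label{background}

The alphabets $\cX,\cY,\cZ$ are finite, $\log$ has base $2$, and $h$ is the binary entropy. We often specify a distribution by unnormalized weights $P(x,y,z)$, and write $P(x,y)=\sum_zP(x,y,z)$.

\begin{definition}[\cite{Maurer,AC}]
The \textit{secret-key rate} $S(X:Y||Z)$ is the supremum of the numbers $R$ with the following property. From $n$ samples, private randomness, and a public discussion with transcript $T$, Alice and Bob can compute $K_A,K_B\in\mathcal K$ with $\log|\mathcal K|\ge nR-o(n)$,
\[
\Pr[K_A\ne K_B]=o(1),\qquad H(K_A|Z^nT)\ge\log|\mathcal K|-o(n).
\]
\end{definition}

Requiring $o(1)$ in place of $o(n)$ in the last condition gives the same rate \cite{MW00}. We use one standard lower bound.

\begin{theorem}[\cite{CK,Maurer,AC}]
\label{oneway}
If Bob generates $K$ from $Y$ and private randomness, then $S(X:Y||Z)\ge H(K|Z)-H(K|X)$.
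\end{theorem}

\begin{definition}[\cite{MW99,RW}]
The \textit{intrinsic information} and the \textit{reduced intrinsic information} are
\[
I(X:Y\downarrow Z):=\inf_{P_{\overline Z|Z}}I(X:Y|\overline Z),\qquad
I(X:Y\downarrow\downarrow Z):=\inf_{P_{U|XYZ}}\big(I(X:Y\downarrow ZU)+H(U)\big).
\]
\end{definition}

They satisfy $S(X:Y||Z)\le I(X:Y\downarrow\downarrow Z)\le I(X:Y\downarrow Z)$ \cite{RW}.

\begin{definition}[\cite{RW}]
For $a>0$, the \textit{Renner--Wolf distribution} $P_a$ has the following weights.
\begin{center}
\begin{tabular}{|l||c|c|c|c|}
\hline
~ $X$ & 0 & 1 & 2 & 3\\
$Y$ &&&&\\
\hhline{|=#=|=|=|=|}
0 & $1/8$ & $1/8$ & $a$ & $a$\\ \hline
1 & $1/8$ & $1/8$ & $a$ & $a$\\ \hline
2 & $a$ & $a$ & $1/4$ & 0\\ \hline
3 & $a$ & $a$ & 0 & $1/4$\\ \hline
\end{tabular}
\end{center}
Call the symbols $0,1$ \textit{low} and the symbols $2,3$ \textit{high}. If $X$ and $Y$ are both low, then $Z=X\oplus Y$. If both are high, then $Z=X-2$. Otherwise $Z=(X,Y)$, and we call the sample a \textit{crossing}.
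\end{definition}

Renner and Wolf proved that $I(X:Y\downarrow Z)>0$ for every $a$ \cite{RW}. For $a<1/(4\sqrt2)$, a key can be obtained from the symbols $0$ and $2$ alone by repetition-type advantage distillation; see \cite[Corollary 1]{GGK}. We know of no earlier protocol for larger $a$. For several other families, the threshold of such protocols is the exact threshold for key agreement \cite{GGK,SBE,MS}. The statement pursued in \cite[Section VII]{KTV} is the following.

\begin{conjecture}[see \cite{RW,KTV}]
\label{conj}
For some $a>0$, the distribution $P_a$ has $S(X:Y||Z)=0$.
\end{conjecture}

We close this section with notation. For real functions $f$ on $\cX^n$ and $g$ on $\cY^n$, put
\[
[f,g](z):=\sum_{x,y}f(x)g(y)P^{\otimes n}(x,y,z),\qquad \ip fg:=\sum_z[f,g](z).
\]
For a real function $\sigma$ and a nonnegative function $\mu$, put
\[
\chi(\sigma|\mu):=\sum_z\frac{\sigma(z)^2}{\mu(z)},
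\]
where $0/0=0$ and $t/0=\infty$ for $t>0$. This quantity is multiplicative under tensor products. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{chi}
\chi(\sigma+\sigma'|\mu+\mu')\le\chi(\sigma|\mu)+\chi(\sigma'|\mu'),\qquad
\|\sigma\|_1^2\le\chi(\sigma|\mu)\,\|\mu\|_1 .
\end{equation}
Moreover, $\chi(\sigma|\mu)\le\|\sigma\|_1$ whenever $|\sigma|\le\mu$.

\section{A Secret Key at Every Noise Level}
\label{main}

Our first theorem refutes Conjecture \ref{conj}.

\begin{theorem}
\label{rwtheorem}
For every $a>0$, the distribution $P_a$ satisfies
\[
S(X:Y||Z)\ge2^{-24}(1+8a)^{-11}>0.
\]
\end{theorem}

The protocol has a familiar outer form. The parties accept or discard blocks, as in \cite{OW,GGK,PGR}, and Bob adds noise to his data before one-way key agreement, as in \cite{CK}. The following lemma reduces the analysis of such a protocol to a quadratic inequality.

\begin{lemma}
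\label{criterion}
Let $P$ have total weight $W$. Let $A\ge0$ and $f$ be functions on $\cX^n$. Let $B\ge0$ and $M$ be functions on $\cY^n$, with $M=0$ wherever $B=0$. Define
\[
\Delta:=2\ip{Af}{M}-\ip{Af^2}{B}-\chi\big([A,M]\,\big|\,[A,B]\big).
\]
If $\Delta>0$, then $S(X:Y||Z)>0$. If in addition $A\le1$, $|M|\le B\le1$, and $|[A,M]|\le\theta\,[A,B]$, then
\begin{equation}
\label{rate}
S(X:Y||Z)\ge\frac{1}{nW^n\ln2}\left(\frac\Delta2-\frac{\theta^4\ip AB}{5}\right).
\end{equation}
\end{lemma}

\begin{proof}
We first prove \eqref{rate}. On each block of $n$ samples, Alice accepts with probability $A(x)$ and Bob accepts with probability $B(y)$. They announce their decisions and keep the blocks that both accept, which happens with probability $\ip AB/W^n$. On a kept block, Bob draws $K\in\{\pm1\}$ with mean $M(y)/B(y)$.

Condition on the block being kept, and put $t_X=\mathbb E[K|X^n]$ and $t_Z=\mathbb E[K|Z^n]=[A,M]/[A,B]$. The function
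\[
\psi(t):=\Big(1-h\big(\tfrac{1+t}2\big)\Big)\ln 2=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}
\]
satisfies $t^2/2\le\psi(t)\le t^2/2+t^4/5$ on $[-1,1]$, because $\ln2-1/2<1/5$. Also, $t_X^2\ge2ft_X-f^2$. Hence
\[
\big(H(K|Z^n)-H(K|X^n)\big)\ln2=\mathbb E\psi(t_X)-\mathbb E\psi(t_Z)\ge\frac{\Delta}{2\ip AB}-\frac{\theta^4}5.
\]
Theorem \ref{oneway}, applied to the kept blocks, gives \eqref{rate}.

In general, multiplying $A$ or the pair $(B,M)$ by a positive constant preserves the sign of $\Delta$, so we may assume $A,B\le1$. Replacing $(M,f)$ by $(\delta M,\delta f)$ multiplies $\Delta$ by $\delta^2$ and $\theta$ by $\delta$. For small $\delta$, the bound \eqref{rate} applies and is positive.
\end{proof}

We now prove Theorem \ref{rwtheorem}.

\begin{proof}
Multiply all weights by $8$ and put $w=8a$. The four low cells have weight $1$, the cells $(2,2)$ and $(3,3)$ have weight $2$, and each crossing has weight $w$. Thus $W=8(1+w)$. We take $n=3$.

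Call a string in $\{0,1,2,3\}^3$ a \textit{certificate} if it consists of two equal high symbols and one low symbol. There are $12$ certificates. Put $F=1$ on those containing $2$, put $F=-1$ on those containing $3$, and put $F=0$ on all other strings. Any two certificates are both high in some position, and the cells $(2,3)$ and $(3,2)$ have weight $0$. So whenever Alice and Bob both hold certificates, their values of $F$ agree.

Let $A_0=B_0$ be the indicator function of the certificates. The masks are strings of low symbols. Let $A_1$ be the indicator function of the four strings of even parity in $\{0,1\}^3$. Let $B_1$ be the indicator function of $\{0,1\}^3$, and let $M_1(y)=(-1)^{y_1+y_2+y_3}B_1(y)$. With $\epsilon=1/(16(1+w)^2)$, define
\[
A=A_0+\epsilon A_1,\qquad B=B_0+\epsilon B_1,\qquad M=\epsilon^2F+\epsilon M_1,\qquad f=\epsilon^2F.
\]
In words, Bob outputs a very noisy copy of $F$ on a certificate, and the exact parity on a mask.

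There are five ways for a block to be kept.
\begin{enumerate}
\item \textit{Two certificates with the same high positions.} Here $z\in\{0,1\}^3$ and $F=(-1)^{\mathrm{maj}(z)}$. Each pair of positions in which $z$ is constant contributes weight $2\cdot2\cdot2=8$. The weight is therefore $24$ for $z\in\{000,111\}$ and $8$ for each of the other six strings.
\item \textit{Two masks.} Again $z\in\{0,1\}^3$, and each $z$ has weight $4\epsilon^2$. Since Alice's parity is even, Bob's output is $(-1)^{z_1+z_2+z_3}$. This equals $(-1)^{\mathrm{maj}(z)}$ for $z\in\{000,111\}$, and has the opposite sign for the other six strings.
\item \textit{Two certificates with different high positions.} There are two crossings, one with Alice high and one with Bob high. The total weight is $6\cdot2\cdot4\cdot2w^2=96w^2$, and $z$ reveals $F$.
\item \textit{A mask for Alice and a certificate for Bob.} There are two crossings with Bob high. The total weight is $4\cdot12\,\epsilon w^2$, and $z$ reveals Bob's value of $F$.
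\item \textit{A certificate for Alice and a mask for Bob.} There are two crossings with Alice high. The total weight is $12\cdot8\,\epsilon w^2$. Flipping both low symbols in the remaining position preserves $z$, the weight, and $F(x)$, but reverses Bob's parity. Hence $[A_0,M_1]=0$ and $\ip F{M_1}=0$.
\end{enumerate}
Only the first two cases share values of $z$. In those cases, $|[A,M](z)|$ equals $(24+4)\epsilon^2$ for $z\in\{000,111\}$ and $(8-4)\epsilon^2$ otherwise. It follows that
\[
\chi\big([A,M]\,\big|\,[A,B]\big)\le\epsilon^4\left(2\cdot\frac{28^2}{24}+6\cdot\frac{4^2}{8}+96w^2+48\epsilon w^2\right).
\]
On Alice's side,
\[
2\ip{Af}M-\ip{Af^2}B=\epsilon^4\big(\ip{A_0}{B_0}-\epsilon\ip{A_0}{B_1}\big)=\epsilon^4\left(96+96w^2-96\epsilon w^2\right).
\]
The terms $96w^2$ cancel. Since $\epsilon w^2\le1/16$, we are left with
\[
\Delta\ge\epsilon^4\left(\frac{56}3-144\epsilon w^2\right)\ge\frac{29}3\epsilon^4.
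\]
We may take $\theta=\frac76\epsilon^2$. Also $\ip AB=96+32\epsilon^2+96w^2+144\epsilon w^2\le106(1+w)^2$, so $\theta^4\ip AB/5\le3\epsilon^7<\epsilon^4/3$. By \eqref{rate},
\[
S(X:Y||Z)\ge\frac{9\epsilon^4/2}{3\cdot2^9(1+w)^3\ln2}\ge2^{-24}(1+w)^{-11}.\qedhere
\]
\end{proof}

\section{Secret Keys from Conditional Mutual Information}
\label{general}

The preceding proof uses an exact cancellation that is special to XOR. We now show that the conclusion needs only conditional dependence and a pattern of zeros.

\begin{theorem}
\label{generaltheorem}
Let $P_{XYZ}$ be a finite distribution. Suppose that there are sets $\cU\subseteq\cX$, $\cV\subseteq\cY$, $\cC\subseteq\cZ$, and symbols $x_c\in\cX$, $y_c\in\cY$ for $c\in\cC$, with the following properties.
\begin{enumerate}
\item[(i)] For all $c\in\cC$ we have $P(x_c,y_c,c)>0$, and for all distinct $c,c'\in\cC$ we have $P(x_c,y_{c'})=0$.
\item[(ii)] The event $E=\{X\in\cU,\ Y\in\cV\}$ has positive probability, $\Pr[Z\in\cC\,|\,E]=1$, and $I(X:Y|Z,E)>0$.
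\end{enumerate}
Then $S(X:Y||Z)>0$.
\end{theorem}

No assumption is made on the remaining cells, which may carry almost all the weight and be fully visible to Eve.

The proof has three steps. Lemma \ref{masking} isolates the masking argument. Lemma \ref{gadget} uses random binning to build a substitute for XOR. Finally, we replace majority by a function whose certificates are so short that the weights outside $E$ become irrelevant.

\begin{lemma}
\label{masking}
Let $A_0,A_1\ge0$ be functions on $\cX^n$ with disjoint supports. Let $B_0,B_1\ge0$ and $M_1$ be functions on $\cY^n$ with $|M_1|\le B_1$. Let $F_A$ and $F_B$ take values in $\{\pm1\}$ and satisfy $F_A(x)=F_B(y)$ whenever $A_0(x)B_0(y)P^{\otimes n}(x,y)>0$. Write $\mu=[A_0,B_0]$, $\sigma=[A_0,B_0F_B]$, and $\omega=[A_1,M_1]$. Suppose that $\Xi:=\chi(\omega|\mu)$ is finite, and put
\[
\Gamma:=\sum_z\frac{\sigma(z)\omega(z)}{\mu(z)},\qquad
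\Lambda:=\sqrt{\ip{A_0}{B_1}\,\chi\big([A_0,M_1]\,\big|\,[A_0,B_1]\big)}+|\ip{A_0F_A}{M_1}|.
\]
If $\Gamma^3>8\,\Xi\,\Lambda\,\ip{A_1}{B_0}$, then $S(X:Y||Z)>0$.
\end{lemma}

\begin{proof}
The hypothesis gives $\Gamma>0$, and hence $\Xi>0$. For $\alpha,\beta>0$, put $L=\Gamma/(\alpha\Xi)$. We apply Lemma \ref{criterion} to
\[
A=A_0+\alpha A_1,\qquad B=B_0+\beta B_1,\qquad M=B_0F_B-LM_1,
\]
with $f=F_A$ on the support of $A_0$ and $f=0$ elsewhere. First,
\[
2\ip{Af}M-\ip{Af^2}B=\ip{A_0}{B_0}-2L\ip{A_0F_A}{M_1}-\beta\ip{A_0}{B_1}.
\]
Next,
\[
[A,M]=(\sigma-\alpha L\omega)+\alpha[A_1,B_0F_B]-L[A_0,M_1],\qquad
[A,B]\ge\mu+\alpha[A_1,B_0]+\beta[A_0,B_1].
\]
We bound the three pairs of terms separately, using \eqref{chi}. The first gives
\[
\chi(\sigma-\alpha L\omega|\mu)=\chi(\sigma|\mu)-\Gamma^2/\Xi\le\ip{A_0}{B_0}-\Gamma^2/\Xi,
\]
and the second gives at most $\alpha\ip{A_1}{B_0}$. Therefore
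\[
\Delta\ge\frac{\Gamma^2}{\Xi}-\alpha\ip{A_1}{B_0}
-\left(\beta\ip{A_0}{B_1}+\frac{L^2}\beta\chi\big([A_0,M_1]\,\big|\,[A_0,B_1]\big)+2L|\ip{A_0F_A}{M_1}|\right).
\]
The infimum over $\beta$ of the expression in parentheses is $2L\Lambda=2\Gamma\Lambda/(\alpha\Xi)$. Optimizing over $\alpha$ then gives
\[
\sup_{\alpha,\beta}\Delta\ge\frac{\Gamma^2}\Xi-\sqrt{\frac{8\,\Gamma\Lambda\ip{A_1}{B_0}}{\Xi}}>0.\qedhere
\]
\end{proof}

In Section \ref{main}, Eve learns Bob's parity when Alice restricts her own parity, and learns nothing about it otherwise. The next lemma gives an approximate version of this behavior. Its brackets are taken with respect to $Q$.

\begin{lemma}
\label{gadget}
Let $Q_{UVC}$ be a finite probability distribution with $I(U:V|C)>0$, and let $\eta>0$. Then there are an integer $n$, functions $p,p'\ge0$ on $\cU^n$, and functions $q,m$ on $\cV^n$ with $|m|\le q$, such that
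\[
\ip pq=\ip{p'}q=1,\qquad\|[p',m]\|_1\ge\frac12,
\]
and such that $\xi:=\chi([p',m]\,|\,[p,q])$ and $\lambda:=\chi([p,m]\,|\,[p,q])^{1/2}$ are finite and satisfy $\xi\lambda\le\eta$.
\end{lemma}

\begin{proof}
Since $I(U:V|C)>0$, we can fix rates with
\[
H(V|UC)<R_B<R'<H(V|C).
\]
Put $R_A=H(UV|C)-R_B+\delta$, where $\delta>0$ will be chosen below. Then $R_A>H(U|VC)$. Let $N_A=\lceil2^{kR_A}\rceil$ and $N_B=\lceil2^{kR_B}\rceil$. Choose independent, uniformly random maps
\[
g_A:\cU^k\to\{1,\dots,N_A\},\qquad g_B:\cV^k\to\{1,\dots,N_B\},\qquad s:\cV^k\to\{\pm1\}.
\]
Write $\Omega=(g_A,g_B,s)$, $G_A=g_A(U^k)$, and $G_B=g_B(V^k)$. For fixed $\Omega$ and a value $(i,j)$ of $(G_A,G_B)$ of positive probability, define
\[
p_0(u)=\frac{\one[g_A(u)=i]}{\Pr[G_A=i\,|\,G_B=j]},\qquad q_0(v)=\frac{\one[g_B(v)=j]}{\Pr[G_B=j]},\qquad m_0=s\,q_0.
\]
Then $\nu:=[p_0,q_0]$ is the law of $C^k$ given both bins, and $\mu:=[1,q_0]$ is its law given Bob's bin. We estimate three quantities on average over $(\Omega,G_A,G_B)$, for large $k$.

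First, $(R_A,R_B)$ lies in the interior of the Slepian--Wolf region with side information $C$. By the random binning proof of the Slepian--Wolf theorem \cite{SW,Cover}, a typicality decoder recovers $(U^k,V^k)$ from $(\Omega,G_A,G_B,C^k)$ with error probability at most $2^{-k\gamma'}$, for some $\gamma'>0$. Let $e$ be its error probability given $(\Omega,G_A,G_B)$. The decoder yields a guess of $s(V^k)$ from $C^k$, so $\|[p_0,m_0]\|_1\ge1-2e$.

Second, Fano's inequality gives $H(G_AG_B|C^k\Omega)\ge kH(UV|C)-2$. Hence
\[
\mathbb E\,D(\nu\|\mu)=I(G_A:C^k|G_B\Omega)\le\log N_A+\log N_B-H(G_AG_B|C^k\Omega)\le k\delta+4.
\]

Third,
\[
\mathbb E\,\|[1,m_0]\|_1=\sum_cQ^{\otimes k}(c)\sum_{j=1}^{N_B}\mathbb E\,\Big|\sum_{v:\,g_B(v)=j}s(v)\,Q^{\otimes k}(v|c)\Big|.
\]
The terms with $Q^{\otimes k}(v|c)>2^{-kR'}$ contribute at most their total probability, which is exponentially small by Hoeffding's inequality. The sum of the other terms in a given bin has second moment at most $2^{-kR'}/N_B$, because the signs are independent. These terms therefore contribute at most $(N_B2^{-kR'})^{1/2}$. Thus $\mathbb E\|[1,m_0]\|_1\le2^{-k\gamma}$ for some $\gamma>0$ that does not depend on $\delta$. We set $\delta=\gamma/32$.

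By Markov's inequality, we can fix $\Omega,i,j$ such that
\[
e\le4\cdot2^{-k\gamma'},\qquad D(\nu\|\mu)\le4k\delta+16,\qquad\|[1,m_0]\|_1\le4\cdot2^{-k\gamma}.
\]
Put $\tau=2^{8k\delta+34}$. The set $\{\nu>\tau\mu\}$ has $\mu$-measure at most $1/\tau$. Data processing gives $D(\nu\|\mu)\ge\nu\{\nu>\tau\mu\}\log\tau-1$, so this set has $\nu$-measure at most $1/2$. Let $2^{-\kappa}$ be the least positive value of $Q$. On the support of $\nu$ we have $\mu\ge2^{-\kappa k}$, and hence $\nu/\mu\le2^{\kappa k}$.

Large values of $\nu/\mu$ could still make $\xi$ too large. To remove their effect, we take $N=\lceil\kappa k\rceil$ blocks and lift Alice's restriction in just one of them, chosen at random:
\[
p'=p_0^{\otimes N},\qquad p=\frac1N\sum_{l=1}^Np_0^{\otimes(l-1)}\otimes1\otimes p_0^{\otimes(N-l)},\qquad q=q_0^{\otimes N},\qquad m=m_0^{\otimes N}.
\]
Then $\ip pq=\ip{p'}q=1$, and $\|[p',m]\|_1\ge(1-2e)^N$, which tends to $1$. Since $|[p,m]|\le[p,q]$, we also have
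\[
\lambda^2\le\|[p,m]\|_1\le\|[1,m_0]\|_1\le4\cdot2^{-k\gamma}.
\]
Finally, $|[p',m]|\le\nu^{\otimes N}$, and on the support of $\nu^{\otimes N}$,
\[
[p,q](c_1,\dots,c_N)\ge\frac1N\,\nu^{\otimes N}(c_1,\dots,c_N)\max_l\frac{\mu(c_l)}{\nu(c_l)}.
\]
Consequently,
\[
\xi\le N\,\mathbb E_{\nu^{\otimes N}}\Big[\min_l\frac{\nu(c_l)}{\mu(c_l)}\Big]\le N\big(\tau+2^{-N}2^{\kappa k}\big)\le N(\tau+1).
\]
Thus $\xi\lambda=O(k\,2^{-k\gamma/4})$, and any sufficiently large $k$ works, with $n=kN$.
\end{proof}

We now prove Theorem \ref{generaltheorem}. The role of majority is played by the AND of $r$ ORs of $r$ bits each. This is a standard example of a function with certificates of size $r$ and degree $r^2$; see \cite{BdW} for these notions.

\begin{proof}
We begin with two reductions. Appending a private random bit to each party's symbol does not change the key rate, so we may assume that $x_c\notin\cU$ and $y_c\notin\cV$. Next, give Eve the whole triple $(X,Y,Z)$, as a new symbol, unless $E$ occurs or the triple has the form $(x_c,y_c,c)$. This cannot increase the key rate. The symbols $y_c$ are distinct by (i), so we now have
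\begin{equation}
\label{pinned}
Y=y_c\text{ and }Z\in\cC\quad\Longrightarrow\quad Z=c.
\end{equation}
Scale $P$ so that its restriction to $E$ is a probability distribution $Q$, and apply Lemma \ref{gadget} with $\eta=2^{-7}$. Put $\omega_0=[p',m]$. Since $\|\omega_0\|_1\ge1/2$, there is a set $\mathcal D\subseteq\cC^n$ such that $d:=\sum_{c\in\mathcal D}\omega_0(c)$ satisfies $|d|\ge1/4$. Put $t=\sum_c\omega_0(c)$.

\textit{Certificates.} Arrange $r^2$ blocks, each of $n$ samples, in an $r\times r$ array. All asymptotic notation below refers to $r\to\infty$ with the preceding choices fixed. A \textit{certificate} consists of $r$ positions of the array, with a value in $\cC^n$ at each, and is of one of two kinds:
\begin{itemize}
\item one position in every row, with all values outside $\mathcal D$; or
\item all positions of one row, with all values in $\mathcal D$.
\end{itemize}
There are at most $(r^r+r)|\cC|^{nr}=2^{o(r^2)}$ certificates. Two certificates of different kinds share a position and have different values there. Every array $z\in(\cC^n)^{r^2}$ extends some certificate, and so extends certificates of exactly one kind. Let $\mathcal T_1$ and $\mathcal T_2$ be the two resulting sets of arrays.

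Put $\omega=\omega_0^{\otimes r^2}$. Its sum over $\mathcal T_1$ is $(t^r-d^r)^r$, and its total sum is $t^{r^2}$. Define $F:\mathcal T_1\cup\mathcal T_2\to\{\pm1\}$ to be constant on each $\mathcal T_i$ and equal there to the sign of $\omega(\mathcal T_i)$, with either choice if this sum is $0$. Then
\begin{equation}
\label{gain}
\sum_zF(z)\omega(z)=|\omega(\mathcal T_1)|+|\omega(\mathcal T_2)|\ge\max\big(|t^r-d^r|,|t^r|\big)^r\ge\Big(\frac{|d|^r}2\Big)^r\ge2^{-2r^2-r}.
\end{equation}

\textit{Filters.} To a certificate we associate a product function on Alice's arrays. At a position with value $(c_1,\dots,c_n)$, its factor is the indicator function of $(x_{c_1},\dots,x_{c_n})$. At each of the other $r^2-r$ positions, its factor is $p$, extended by $0$ outside $\cU^n$. Let $A_0$ be the sum of these functions over all certificates. Define $B_0$ in the same way from the symbols $y_c$ and the function $q$. The masks are
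\[
A_1=(p')^{\otimes r^2},\qquad B_1=q^{\otimes r^2},\qquad M_1=m^{\otimes r^2}.
\]
The supports of $A_0$ and $A_1$ are disjoint, and $[A_1,M_1]=\omega$.

An array in the support of $A_0$ or $B_0$ determines its certificate. Let $F_A$ and $F_B$ be the value of $F$ that belongs to the kind of this certificate. By (i), Alice and Bob never hold certificates of different kinds, so $F_A=F_B$ as Lemma \ref{masking} requires. By \eqref{pinned}, if Eve's array $z$ lies in $(\cC^n)^{r^2}$, then it extends Bob's certificate. Hence
\begin{equation}
\label{eveknows}
[A_0,B_0F_B](z)=F(z)\,[A_0,B_0](z)\qquad\text{for }z\in(\cC^n)^{r^2}.
\end{equation}

\textit{Estimates.} Let $\pi=\min_cP(x_c,y_c,c)>0$. For $z\in(\cC^n)^{r^2}$, keep only the term of $[A_0,B_0](z)$ in which both parties use one fixed certificate of $z$. Since $[p,q]\le1$, this shows that $[A_0,B_0](z)\ge\pi^{nr}[p,q]^{\otimes r^2}(z)$. Therefore
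\[
\Xi\le\pi^{-nr}\xi^{r^2}<\infty.
\]
By \eqref{gain} and \eqref{eveknows}, we then have $\Gamma\ge2^{-2r^2-r}$.

For the other quantities, expand $A_0$ or $B_0$ as a sum over certificates, using \eqref{chi} in the case of $\chi$. Each summand factors over the positions. A position of the certificate contributes at most a constant independent of $r$. Any other position contributes $\ip{p'}q=1$, $\ip pq=1$, $\lambda^2$, or $|\ip pm|\le\lambda$, respectively, to the four bounds
\begin{gather*}
\ip{A_1}{B_0}\le2^{o(r^2)},\qquad\ip{A_0}{B_1}\le2^{o(r^2)},\\
\chi\big([A_0,M_1]\,\big|\,[A_0,B_1]\big)\le2^{o(r^2)}\lambda^{2(r^2-r)},\qquad|\ip{A_0F_A}{M_1}|\le2^{o(r^2)}\lambda^{r^2-r}.
\end{gather*}
It follows that
\[
8\,\Xi\,\Lambda\,\ip{A_1}{B_0}\le2^{o(r^2)}(\xi\lambda)^{r^2-r}\le2^{-7r^2+o(r^2)},
\]
whereas $\Gamma^3\ge2^{-6r^2-3r}$. For large $r$, Lemma \ref{masking} applies.
\end{proof}

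We can now say exactly when the Renner--Wolf construction tolerates all noise levels.

\begin{definition}
Let $Q_{UVC}$ be a finite probability distribution on disjoint alphabets $\cU,\cV,\cC$, with $Q(c)>0$ for all $c$. For $a>0$, its \textit{Renner--Wolf extension} $Q^{(a)}$ has $\cX=\cU\cup\cC$ and $\cY=\cV\cup\cC$. The triple $(u,v,c)$ has weight $Q(u,v,c)/2$, and the triple $(c,c,c)$ has weight $Q(c)/2$. Each pair in $\cU\times\cC$ or $\cC\times\cV$ has weight $a$ and is revealed to Eve. All other weights are $0$.
\end{definition}

If $U$ and $V$ are independent fair bits and $C=U\oplus V$, then $Q^{(a)}$ is $P_a$, up to the names of the symbols.

\begin{corollary}
\label{dichotomy}
If $I(U:V|C)>0$, then $Q^{(a)}$ has positive secret-key rate for every $a>0$. If $I(U:V|C)=0$, then $Q^{(a)}$ has zero intrinsic information for every $a\ge1/2$. In particular, no Renner--Wolf extension with $a\ge1/2$ is bound secret.
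\end{corollary}

\begin{proof}
The first statement is Theorem \ref{generaltheorem} with $x_c=y_c=c$. For the second, let Eve replace the symbol $(u,c)$ by $c$ with probability $Q(u,c)/(2a)$, and the symbol $(c,v)$ by $c$ with probability $Q(v,c)/(2a)$. Given the output $c$, the weight of $(x,y)$ is
\[
\tfrac12Q(c)\big(Q_{U|C}(x|c)+\one[x=c]\big)\big(Q_{V|C}(y|c)+\one[y=c]\big),
\]
which is a product. Every other output determines $(X,Y)$.
\end{proof}

\section{The Gap Between the Key Rate and the Reduced Intrinsic Information}
\label{gap}

We return to $P_a$ and show that, for large $a$, only a vanishing fraction of its secrecy can be extracted.

\begin{theorem}
\label{gaptheorem}
For every $a>0$, the distribution $P_a$ satisfies
\[
S(X:Y||Z)\le\log\Big(1+\frac1{32a^2}\Big)\qquad\text{and}\qquad I(X:Y\downarrow\downarrow Z)\ge\frac1{9(1+8a)}.
\]
\end{theorem}

For the upper bound, Eve samples a possible view of Alice that is consistent with the transcript. This kind of attack is familiar from \cite{IR}.

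\begin{lemma}
\label{resample}
Consider any protocol on $n$ samples of $P_a$, with transcript $T$ and outputs $K_A,K_B$. Put $\rho=1+1/(32a^2)$. From $(Z^n,T)$, Eve can generate $K_E$ such that, for all $t,k,k'$,
\[
\Pr[T=t,K_E=k,K_B=k']\le\rho^n\Pr[T=t,K_A=k,K_B=k'].
\]
\end{lemma}

\begin{proof}
Use the weights $1,2,w$ of Section \ref{main}, so that $\rho=1+2/w^2$. To each of Eve's symbols we attach a label and a function $\ell_z$ on $\cX$.
\begin{itemize}
\item If $z=(x,y)$ with $x$ high, the label is $x$, and $\ell_z=\one_{\{x\}}$.
\item If $z=c\in\{0,1\}$, or $z=(x,2+c)$ with $x$ low, the label is $*$, and $\ell_z=\one_{\{0,1\}}+\frac2w\one_{\{2+c\}}$.
\end{itemize}
Let $P_g(x,y)$ equal $P(x,y)$ if the cell $(x,y)$ has label $g$, and $0$ otherwise. Let $P_g^+=P_g$, except that $P_*^+(x,y)=2/w$ for high $x$ and low $y$. Then $\sum_gP_g^+\le\rho P$. If a symbol $z$ with label $g$ can occur together with $y$, then
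\begin{equation}
\label{sandwich}
P_g(\cdot,y)\le b_{g,y}\,\ell_z\le P_g^+(\cdot,y).
\end{equation}
Here $b_{g,y}=1$ if $g=*$ and $y$ is low. In the other cases $b_{g,y}=w$, and both inequalities are equalities. Taking products extends \eqref{sandwich} to strings of length $n$.

Given the strings $x$ and $y$, the probability of transcript $t$ and outputs $k,k'$ factors as $\alpha_t(k,x)\beta_t(k',y)$, because the parties randomize independently. Write $\alpha_t(x)=\sum_k\alpha_t(k,x)$. Eve outputs $k$ with probability
\[
\frac{\sum_x\ell_z(x)\alpha_t(k,x)}{\sum_x\ell_z(x)\alpha_t(x)}\le\frac{\sum_xP_g^+(x,y)\alpha_t(k,x)}{\sum_xP_g(x,y)\alpha_t(x)},
\]
where $g$ is the label string of $z$ and $y$ is Bob's actual string. The event specified by $(t,k',y,g)$ has weight $\beta_t(k',y)\sum_xP_g(x,y)\alpha_t(x)$. Multiply by this weight and sum over the pairs $(y,g)$ for which it is positive. The event $\{T=t,K_E=k,K_B=k'\}$ then has weight at most
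\[
\sum_{x,y,g}P_g^+(x,y)\alpha_t(k,x)\beta_t(k',y)\le\rho^n\sum_{x,y}P^{\otimes n}(x,y)\alpha_t(k,x)\beta_t(k',y).\qedhere
\]
\end{proof}

\begin{lemma}
\label{auxiliary}
For $P_a$ and any discrete random variable $J$ jointly distributed with $XYZ$,
\[
I(X:Y|J)+I(XY:J|Z)\ge\frac1{9(1+8a)}.
\]
\end{lemma}

\begin{proof}
Conditioning on whether each of $X$ and $Y$ is high cannot increase $I(X:Y|J)$, since each of these bits is a function of one party's symbol. Also, $Z$ tells whether the sample is a crossing. A non-crossing has probability $1/(1+8a)$. From now on we condition on this event, and write $L=0$ if both symbols are low and $L=1$ if both are high. Then $L$ and $Z$ are independent fair bits. It suffices to show that
\[
\Sigma:=\tfrac12I(X:Y|J,L=0)+\tfrac12H(Z|J,L=1)+I(L:J|Z)+\tfrac12d\ge\tfrac19,
\]
where $d=I(X:J|Z,L=0)$.

Given $L=0$, the bits $X,Y,Z$ are pairwise independent and any two determine the third. Thus, under this condition, $I(X:J)\le d$, $I(Y:J)\le d$, and $I(XY:J)=I(Z:J)+d$. Hence
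\[
I(X:Y|J)=I(XY:J)-I(X:J)-I(Y:J)\ge I(Z:J)-d
\]
given $L=0$, and so
\[
\Sigma\ge\tfrac12I(Z:J|L=0)+\tfrac12H(Z|J,L=1)+I(L:JZ).
\]
Take the guess of $Z$ from $J$ that is optimal when $L=1$, and let $e_l$ be its error probability given $L=l$. Then $H(Z|J,L=1)\ge2e_1$ and $I(Z:J|L=0)\ge1-h(e_0)\ge2(\frac12-e_0)^2/\ln2$. Pinsker's inequality for the error indicator gives $I(L:JZ)\ge(e_0-e_1)^2/(2\ln2)$. Therefore
\[
\Sigma\ge e_1+\frac{(\frac12-e_0)^2+\frac12(e_0-e_1)^2}{\ln2}\ge e_1+\frac{(\frac12-e_1)^2}{3\ln2}\ge\frac1{12\ln2}>\frac19.\qedhere
\]
\end{proof}

We now prove Theorem \ref{gaptheorem}.

\begin{proof}
Take a sequence of key agreement protocols with transcripts $T$, and append a check to each. Alice announces a uniformly random function from $\mathcal K$ to strings of $r=\lceil n\log\rho+\log n\rceil$ bits, together with its value at $K_A$. Bob announces whether its value at $K_B$ matches. The probability of a match with $K_A\ne K_B$ is at most $2^{-r}$.

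By Lemma \ref{resample} for the extended protocol, the probability of a match with $K_E\ne K_B$ is at most $\rho^n2^{-r}\le1/n$. Since $K_A=K_B$ implies a match, $\Pr[K_E\ne K_A]=o(1)$. Apart from the independent random function, the check reveals $r+1$ bits. Fano's inequality now gives
\[
\log|\mathcal K|-o(n)\le H(K_A|Z^nT)\le r+2+o(1)\log|\mathcal K|,
\]
so the rate is at most $\log\rho$.

For the second bound, let $J$ be the output of any channel applied to $ZU$. Then $I(XY:J|Z)\le I(XY:U|Z)\le H(U)$. By Lemma \ref{auxiliary}, $I(X:Y|J)+H(U)\ge1/(9(1+8a))$, and we take the infimum.
\end{proof}

\begin{remark}
When $Z$ is a function of $(X,Y)$, the upper bound of Gohari and Anantharam \cite{GA} equals the infimum over $J$ of the expression in Lemma \ref{auxiliary} \cite[Lemma 2]{AG}. On the family $P_a$, it therefore also exceeds the key rate by an unbounded factor.
\end{remark}

\section{Implications}
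\label{implications}

Section VII of \cite{KTV} seeks to prove Conjecture \ref{conj} by showing that Eve can make any binarizations of $X^N$ and $Y^N$ conditionally independent. By Theorem \ref{rwtheorem}, the intended conclusion is false for every $a$. We make no claim about the statement on binarizations itself, because our parties may discard a block, which a two-output channel does not do.

There is also a consequence for quantum states. Let $\varrho_a$ be the state of Alice and Bob on $\mathbb C^4\otimes\mathbb C^4$ whose purification is proportional to $\sum_{x,y,z}\sqrt{P_a(x,y,z)}\,|x\rangle|y\rangle|z\rangle$.

\begin{corollary}
For every $a>0$, the state $\varrho_a$ has distillable key at least $2^{-24}(1+8a)^{-11}$ against an eavesdropper who holds its purification. For $a\ge1/(4\sqrt2)$, it has positive partial transpose and is therefore bound entangled.
\end{corollary}

\begin{proof}
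Let Alice and Bob measure in the standard bases. Since $z$ is a function of $(x,y)$, Eve is left with the basis state $|z\rangle$, and Theorem \ref{rwtheorem} applies.

With the weights $1,2,w$, partial transposition leaves the low--low and high--high diagonal blocks unchanged. The remaining entries form four blocks $\left(\begin{smallmatrix}w&\sqrt2\\ \sqrt2&w\end{smallmatrix}\right)$, on the pairs $|u,2+c\rangle$, $|2+c,u\oplus c\rangle$ with $u,c\in\{0,1\}$. These are positive semidefinite for $w\ge\sqrt2$. The state is entangled because it yields a key.
\end{proof}

Bound entangled states with a key have been known since \cite{HHHO}, and they occur arbitrarily close to separable states \cite{PH}. In the family $\varrho_a$, a fixed local measurement gives a key after mixing with any proportion less than $1$ of a fixed separable state.

\section{Conclusion}

We have shown that no Renner--Wolf distribution is bound secret. More generally, a Renner--Wolf extension of a finite distribution yields a key at all noise levels exactly when that distribution has positive conditional mutual information. Theorem \ref{generaltheorem} thus describes a configuration that no distribution with zero key rate can contain, however small its weight.

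Several questions remain. For $P_a$, our bounds leave the decay of the key rate between $a^{-11}$ and $a^{-2}$. Our protocols rely on cells of weight exactly $0$, and it would be useful to know how much weight those cells can tolerate. In particular, our theorems do not cover Example 2 of Gisin and Wolf \cite{GW}, another early candidate, in which every pair $(x,y)$ has positive probability.

\end{document}
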